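# A Direct Proof of Uniform Feasibility for Soft-Min Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a safe set defined by finitely many continuously differentiable constraints, and ask when their log-sum-exp (*soft-min*) smoothing is a Control Barrier Function (CBF). For compact sets on whose boundary a closed-loop vector field points strictly inward, Alan and De Schutter gave an explicit threshold on the smoothing parameter. We prove their theorem, with the same threshold, from one algebraic identity and the extreme value theorem. The proof uses no converse safety theorem, invariance theorem or tangent cone, and it produces a linear class-$\mathcal K$ function. It also dispenses with a uniform gap between active and inactive constraints, which can fail at corners. The same argument covers backup CBFs with a compact backup set, a complete backup flow and strict inwardness. For unbounded sets it gives an extended CBF under the original tail conditions and one added growth condition. An example shows that the original tail conditions alone do not suffice.

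## I. Introduction

A safety filter modifies a desired input so that the state stays in a prescribed set. When the filter is built from a Control Barrier Function (CBF), its constraint has to be satisfiable by an admissible input at every state of that set [1]. Many safe sets, including those of the backup CBF (BCBF) method [2], are described by a minimum of several functions. It is common to replace this minimum by the soft-min [3], and one must then show that the smoothed function is a CBF.

Molnar and Ames [4] give conditions under which the soft-max, used for unions, is a CBF. For the soft-min they give approximation bounds. Rabiee and Hoagg [5] use the soft-min in the BCBF method and monitor feasibility online. Cohen et al. [6] prove feasibility for unsmoothed, possibly infinite families of constraints under a strict boundary condition, using a state-dependent gain.

An a priori guarantee for the soft-min is the main theorem of Alan and De Schutter [7, Theorem 3]. On a compact set with a strictly inward closed loop, the soft-min is a CBF once its parameter exceeds an explicit threshold. Their proof, the only one we know, has three stages. Three compactness arguments first supply bounds for the active and inactive constraints. An estimate of the soft-min weights then gives a positive derivative near the boundary. Finally, Aubin's strict invariance theorem [8] and a converse safety theorem [1] yield the CBF property.

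**Contributions.** We show directly that the soft-min can fail to increase only where it is at least an explicit positive number. The CBF inequality follows at once.

(i) For compact sets, this proves [7, Theorem 3] with its exact threshold and under weaker hypotheses. Lemma 1 and Theorem 1 contain the whole proof. One compactness argument replaces the three, a single bound handles every term of the sum, and the third stage disappears. The proof also covers corners, where the gap bound of [7, Lemma 1] can fail.

(ii) For unbounded sets, the same estimate gives an extended CBF under strict inwardness, the tail conditions of [7], and an added growth condition. We show that [7, Theorem 4], which has no such growth condition, is false as stated.

(iii) We recover the application to BCBFs with a compact backup set and a complete backup flow.

Throughout, strict inwardness means positivity of Lie derivatives, as in the problem statement of [7]. We show that it cannot be replaced by asking only that trajectories enter the interior.

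Several ingredients are borrowed. The threshold, the exponential estimate behind it, and the idea of a linear gain equal to a worst decay rate divided by a level come from [7]. The derivative formula for the soft-min is standard [4]. Sorting constraints by whether their value lies below a positive level also appears in [6, Lemma 1 and Proposition 2].

**Organization.** Section II fixes the definitions. Section III contains the proofs for compact and unbounded sets, and Section IV treats BCBFs. Section V examines the hypotheses through three examples. Section VI closes with a summary.

## II. Background

### A. Notation

Let $\mathbb I_N\triangleq\{1,\dots,N\}$ with $N\ge1$. The Lie derivative of $h\in C^1$ along a vector field $F$ is $L_Fh\triangleq\nabla^\top h\,F$. Class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha$ on $[0,\infty)$ with $\alpha(0)=0$, and its unbounded members form $\mathcal K_\infty$.

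A continuous function $\gamma$ on $[0,\infty)^2$ is in $\mathcal K_\infty\mathcal K$ if $\gamma(\cdot,t)\in\mathcal K_\infty$ for each $t\ge0$ and $\gamma(s,\cdot)$ is strictly increasing for each $s>0$. We do not require $\gamma(s,0)=0$, which would contradict $\gamma(\cdot,0)\in\mathcal K_\infty$.

### B. Control Barrier Functions

Let $f$ be locally Lipschitz, and consider

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subseteq\mathbb R^m. \tag{1}$$

**Definition 1** (CBF [1] and extended CBF [9])**.** We call $h\in C^1$ a *CBF* for (1) if, for some $\alpha\in\mathcal K$,

$$\sup_{u\in\mathbb U}\nabla^\top h(x)f(x,u)\ge-\alpha(h(x))\quad\text{whenever } h(x)\ge0. \tag{2}$$

We call it an *extended CBF* (eCBF) if (2) holds with $\gamma(h(x),\|x\|)$ in place of $\alpha(h(x))$ for some $\gamma\in\mathcal K_\infty\mathcal K$.

We always verify (2) with a specific input, so the constraint of the associated safety filter is feasible.

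### C. Backup Control Barrier Functions

Let $h,h_{\rm b}\in C^1$ define a constraint set $\{h\ge0\}$ and a backup set $\mathcal S_{\rm b}\triangleq\{h_{\rm b}\ge0\}$. A backup controller $k_{\rm b}:\mathbb R^n\to\mathbb U$ gives the vector field $F_{\rm b}(x)\triangleq f(x,k_{\rm b}(x))$, with flow $\phi$. For a horizon $T>0$ and sample times $\tau_1,\dots,\tau_{N-1}\in[0,T]$, the BCBF constraints are

$$b_i(x)\triangleq h(\phi(x,\tau_i))\quad(i<N),\qquad b_N(x)\triangleq h_{\rm b}(\phi(x,T)). \tag{3}$$

## III. Main Results

### A. Problem Formulation

Fix $h_1,\dots,h_N\in C^1$ and a continuous controller $k:\mathbb R^n\to\mathbb U$, and put $F(x)\triangleq f(x,k(x))$. Define

$$\hat h\triangleq\min_{i\in\mathbb I_N}h_i,\qquad \hat{\mathcal S}\triangleq\{\hat h\ge0\},\qquad T_\varepsilon\triangleq\{0\le\hat h\le\varepsilon\}.$$

We allow $\varepsilon=\infty$, in which case $T_\varepsilon=\hat{\mathcal S}$ and $1/\varepsilon=0$. An index $i$ is *active* at $x$ if $h_i(x)=\hat h(x)$, and *inactive* otherwise. We call $F$ *strictly inward* if, for every $i$,

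$$x\in\hat{\mathcal S},\ \ h_i(x)=0\quad\Longrightarrow\quad L_Fh_i(x)>0. \tag{4}$$

This is condition (16) of [7], with the boundary of $\hat{\mathcal S}$ understood as $\{\hat h=0\}$.

**Soft-min:** For $\theta>0$, the soft-min $\tilde h_\theta\in C^1$ is defined by

$$e^{-\theta\tilde h_\theta}=\sum_{i=1}^N e^{-\theta h_i}. \tag{5}$$

Thus $\tilde h_\theta\le\hat h$, and $\tilde{\mathcal S}_\theta\triangleq\{\tilde h_\theta\ge0\}$ lies in $\hat{\mathcal S}$. Differentiate (5) along $F$, divide by $\theta$, and add $c$ times (5). This gives, for any $c\in\mathbb R$,

$$e^{-\theta\tilde h_\theta}\,(c-L_F\tilde h_\theta)=\sum_{i=1}^N e^{-\theta h_i}\,(c-L_Fh_i). \tag{6}$$

**Problem:** The theorem of [7] concerns a compact $\hat{\mathcal S}$ and constants $\varepsilon,M,r,d>0$ such that, on $T_\varepsilon$,

$$|L_Fh_i|\le M\ \ (\text{all } i),\qquad L_Fh_i\ge r\ \ (i\text{ active}),\qquad h_i-\hat h\ge d\ \ (i\text{ inactive}). \tag{7}$$

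It states that $\tilde h_\theta$ is a CBF for every $\theta$ greater than

$$\theta^*\triangleq\max\left\{\frac{\log N}{\varepsilon},\ \frac1d\log\frac{N(r+M)}{r}\right\}. \tag{8}$$

Together with [7, Lemma 1], it also asserts that (4) suffices for a finite threshold to exist on a compact set. We prove both assertions.

### B. Compact Sets

All we need is that each constraint either increases at a definite rate or has room to decrease:

$$\text{for each } i\in\mathbb I_N,\qquad L_Fh_i\ge r\quad\text{or}\quad\big(h_i\ge d\ \text{ and }\ L_Fh_i\ge-M\big). \tag{9}$$

**Lemma 1.** *(a) If (4) holds and $K\subseteq\hat{\mathcal S}$ is compact, then (9) holds on $K$ for some $M,r,d>0$.*

*(b) At any point of $\hat{\mathcal S}$, (7) implies (9) with the same constants.*

*Proof.* (a) By (4), the continuous functions $\max\{h_i,L_Fh_i\}$ are positive on $K$. Take $r=d>0$ to be a common lower bound for them on $K$, and $M>0$ to be a common upper bound for the $|L_Fh_i|$.

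(b) An active index satisfies the first alternative. An inactive index satisfies the second, because $h_i\ge\hat h+d\ge d$. ∎

The inequality $\theta>\theta^*$ says exactly that the following level is positive:

$$\sigma\triangleq\min\left\{\varepsilon-\frac{\log N}{\theta},\ \ d-\frac1\theta\log\frac{N(r+M)}{r}\right\}. \tag{10}$$

**Theorem 1** (Compact sets)**.** *Let $\hat{\mathcal S}$ be compact, and let (9) hold on $T_\varepsilon$ with $\varepsilon\in(0,\infty]$ and $M,r,d>0$. Choose $L>0$ such that $L_Fh_i\ge-L$ on $\hat{\mathcal S}$ for all $i$. Then, for every $\theta>\theta^*$, the function $\tilde h_\theta$ is a CBF for (1) with $\alpha(s)=Ls/\sigma$.*

*Proof.* We first show that, at every $x\in\tilde{\mathcal S}_\theta$,

$$L_F\tilde h_\theta\le0\quad\Longrightarrow\quad\tilde h_\theta\ge\sigma. \tag{11}$$

If $x\notin T_\varepsilon$, then every $h_i$ exceeds $\varepsilon$, so $e^{-\theta\tilde h_\theta}\le Ne^{-\theta\varepsilon}$ by (5). If $x\in T_\varepsilon$ and $L_F\tilde h_\theta\le0$, then (6) with $c=r$ gives

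$$r\,e^{-\theta\tilde h_\theta}\le\sum_{i=1}^N e^{-\theta h_i}(r-L_Fh_i)\le N(r+M)e^{-\theta d}, \tag{12}$$

since by (9) each term is either nonpositive or at most $(r+M)e^{-\theta d}$. In both cases, taking logarithms gives $\tilde h_\theta\ge\sigma$.

Next, (6) with $c=-L$ shows that $L_F\tilde h_\theta\ge-L$ on $\tilde{\mathcal S}_\theta$. By (11), at each point of this set either $L_F\tilde h_\theta>0$ or $\tilde h_\theta/\sigma\ge1$. In both cases $L_F\tilde h_\theta\ge-L\tilde h_\theta/\sigma$, which proves (2) with $u=k(x)$. ∎

With Lemma 1(b), Theorem 1 gives [7, Theorem 3] with the same constants and threshold. With Lemma 1(a) for $K=\hat{\mathcal S}$, it gives a finite threshold for every compact $\hat{\mathcal S}$ satisfying (4). In that case one can take $\varepsilon=\infty$, so the tube serves only to reproduce (8).

**Remark 1.** By (11), $L_F\tilde h_\theta>0$ on $\{\tilde h_\theta=0\}$. This is the boundary inequality sought in [7, eq. (19)], and it makes $0$ a regular value of $\tilde h_\theta$.

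**Remark 2.** If $\theta\ge2\theta^*$, then $\sigma\ge\min\{\varepsilon,d\}/2$. The single function $\alpha(s)=2Ls/\min\{\varepsilon,d\}$ therefore works for all such $\theta$.

### C. General Case

The proof of (11) did not use compactness. For unbounded sets, it remains to bound the terms of (12) far from the origin.

**Assumption 1.** There are constants $\varepsilon,R,r_\infty>0$ and $C,p\ge0$, and a nondecreasing function $\eta:[R,\infty)\to(0,\infty)$, such that at every $x\in T_\varepsilon$ with $\|x\|>R$:

(a) $h_i(x)-\hat h(x)\ge\eta(\|x\|)$ for inactive $i$;

(b) $|L_Fh_i(x)|\le C(1+\|x\|)^p$ for inactive $i$;

(c) $L_Fh_i(x)\ge r_\infty$ for active $i$.

In addition:

(d) $D\triangleq\sup_{t\ge R}(1+t)^pe^{-\lambda\eta(t)}$ is finite for some $\lambda\ge0$.

Parts (a)–(c), together with $\eta(t)\to\infty$, form [7, Assumption 1]. Part (d) is the added condition. It holds if $p=0$ or if $\eta$ grows at least logarithmically, and Example 3 shows that it cannot be omitted.

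**Theorem 2** (General case)**.** *If (4) and Assumption 1 hold, then $\tilde h_\theta$ is an eCBF for (1) for all sufficiently large $\theta$.*

*Proof.* Apply Lemma 1(a) to $K=\{x\in\hat{\mathcal S}:\|x\|\le R\}$. Decreasing $r$ and $d$ or increasing $M$ preserves (9), so we may assume $r\le r_\infty$, $d\le\eta(R)$ and $M\ge CD$.

Suppose that $x\in T_\varepsilon$ and $L_Fh_i(x)<r$. We claim that

$$h_i(x)\ge d\quad\text{and}\quad L_Fh_i(x)\ge-Me^{\lambda h_i(x)}.$$

For $x\in K$ this follows from (9). Otherwise $i$ is inactive by (c), so $h_i(x)\ge\eta(\|x\|)\ge d$ by (a). Then (b) and (d) give $|L_Fh_i(x)|\le CDe^{\lambda\eta(\|x\|)}\le Me^{\lambda h_i(x)}$.

For $\theta>\lambda$, every term of the sum in (12) is therefore at most $(r+M)e^{\lambda d}e^{-\theta d}$ on $T_\varepsilon$. So (11) holds with $r+M$ replaced by $(r+M)e^{\lambda d}$ in (10). The resulting $\sigma$ is positive whenever

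$$\theta>\max\left\{\frac{\log N}{\varepsilon},\ \lambda+\frac1d\log\frac{N(r+M)}{r}\right\}.$$

Fix such a $\theta$. The function $\mu(t)\triangleq\max_{\|x\|\le t}|L_F\tilde h_\theta(x)|$ is continuous and nondecreasing, so

$$\gamma(s,t)\triangleq\big(1+t+\mu(t)\big)\,s/\sigma$$

is in $\mathcal K_\infty\mathcal K$. At any $x\in\tilde{\mathcal S}_\theta$, (11) shows that either $L_F\tilde h_\theta(x)>0$ or $\gamma(\tilde h_\theta(x),\|x\|)\ge\mu(\|x\|)$. In both cases $L_F\tilde h_\theta(x)\ge-\gamma(\tilde h_\theta(x),\|x\|)$. ∎

## IV. Connection to the BCBF Framework

Let $\tilde b_\theta$ be the soft-min of the functions (3), and let $\hat{\mathcal B}\triangleq\{\min_i b_i\ge0\}$. To apply Section III-B, we only have to check compactness and (4). The result is [7, Corollary 1], with strict safety of the backup set taken in the form (4) and with the flow assumption of [7, Lemma 2]. The semigroup argument is the one used there.

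**Corollary 1.** *Let $F_{\rm b},h,h_{\rm b}\in C^1$, let the flow of $F_{\rm b}$ be complete, and let $\mathcal S_{\rm b}$ be compact. Suppose that $L_{F_{\rm b}}h_{\rm b}>0$ on $\{h_{\rm b}=0\}$, and that $L_{F_{\rm b}}h>0$ on*

$$\mathcal C\triangleq\{y: h(y)=0,\ \phi(y,T)\in\mathcal S_{\rm b}\}.$$

*Then, for all sufficiently large $\theta$, the function $\tilde b_\theta$ is a CBF for (1) with a linear $\alpha$.*

*Proof.* The flow is $C^1$, and hence so is each $b_i$. The set $\hat{\mathcal B}$ is a closed subset of the compact set $\phi(\mathcal S_{\rm b},-T)$, so it is compact. The set $\mathcal S_{\rm b}$ is forward invariant, because a trajectory from it that reached $\{h_{\rm b}<0\}$ would have $L_{F_{\rm b}}h_{\rm b}\le0$ at the last preceding zero of $h_{\rm b}$.

The identity $\phi(\phi(x,s),\tau)=\phi(x,s+\tau)$, differentiated at $s=0$, gives

$$L_{F_{\rm b}}b_i(x)=L_{F_{\rm b}}h(\phi(x,\tau_i))\quad(i<N),\qquad L_{F_{\rm b}}b_N(x)=L_{F_{\rm b}}h_{\rm b}(\phi(x,T)).$$

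Let $x\in\hat{\mathcal B}$ and $b_i(x)=0$. If $i=N$, then $L_{F_{\rm b}}b_N(x)>0$ by hypothesis. If $i<N$, put $y=\phi(x,\tau_i)$. Then $h(y)=0$, and $\phi(y,T)=\phi(\phi(x,T),\tau_i)\in\mathcal S_{\rm b}$ by invariance. Thus $y\in\mathcal C$ and $L_{F_{\rm b}}b_i(x)>0$. This verifies (4), so Lemma 1(a) and Theorem 1 apply. ∎

## V. Examples

The results of [7] are phrased with two conditions that we have not used. *Strict safety* means that trajectories starting in $\hat{\mathcal S}$ lie in its interior at all positive times. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) means that at each boundary point some vector $v$ satisfies $\nabla^\top h_i\,v>0$ for all active $i$. Both conditions hold in all three examples below. In each, $n=2$ and $f(x,u)=F(x)$.

**Example 1 (Corners).** Let the constraints be the four functions $1\pm x_1$ and $1\pm x_2$, and let $F(x)=-x$. The square $\hat{\mathcal S}$ is strictly safe, and MFCQ holds with $v=-x$. At the boundary point $(1,1-t)$ with $0<t<1$, the constraint $1-x_2$ is inactive with gap $t$. No $d>0$ satisfies (7), so the gap bound of [7, Lemma 1] fails.

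In contrast, $L_Fh_i=1-h_i$ and $0\le h_i\le2$ on the square. Thus (9) holds there with $r=d=1/2$ and $M=1$, and Theorem 1 certifies $\tilde h_\theta$ for all $\theta>2\log12$.

**Example 2 (Strict inwardness).** In [7], condition (4) is treated as a consequence of strict safety and MFCQ. It has to be assumed instead. Take

$$h_1=1-\|x\|^2,\qquad h_2=2+x_1,\qquad F(x)=(-x_1-x_2,\ x_1).$$

Then $\hat{\mathcal S}$ is the unit disk, MFCQ holds with $v=-x$, and $L_Fh_1=2x_1^2\ge0$. If a trajectory from the disk were on the circle at a time $t>0$, then $x_1$ would vanish on $[0,t]$. So would $x_2=-\dot x_1-x_1$, which is impossible on the circle. Hence the disk is strictly safe.

For $\theta\ge1$ we have $\tilde h_\theta(0,0)>0>\tilde h_\theta(0,1)$, so $\tilde h_\theta(0,s)=0$ for some $s\in(0,1)$. At this point $L_Fh_1=0$ and $L_Fh_2=-s$, so $L_F\tilde h_\theta<0$ by (6). Therefore $\tilde h_\theta$ is not a CBF for any $\theta\ge1$.

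**Example 3 (Slowly growing gaps).** Let $\ell(s)\triangleq\log(3+s^2)>1$, and take

$$h_1=x_2,\qquad h_2=x_2+\log\ell(x_1),\qquad F(x)=(-x_1^3,\ 1).$$

Then $\hat{\mathcal S}=\{x_2\ge0\}$, only $h_1$ is ever active, and $L_Fh_1=1$. Thus (4), strict safety and MFCQ all hold. Moreover,

$$L_Fh_2=1-q(x_1),\qquad q(s)\triangleq\frac{2s^4}{(3+s^2)\,\ell(s)}\in[0,2s^2].$$

On $T_1$ we have $|x_1|\ge\|x\|-1$. Hence Assumption 1(a)–(c) holds with $\varepsilon=R=r_\infty=1$, $C=p=2$ and $\eta(t)=\log\ell(t-1)$, which tends to infinity. All hypotheses of [7, Theorem 4] are met.

However, for every fixed $\theta>0$, (6) gives

$$L_F\tilde h_\theta(x)=1-\frac{q(x_1)}{1+\ell(x_1)^\theta}\longrightarrow-\infty\qquad\text{as } |x_1|\to\infty.$$

The zero set of $\tilde h_\theta$ is the graph $x_2=\theta^{-1}\log\big(1+\ell(x_1)^{-\theta}\big)$, so it contains points where $L_F\tilde h_\theta<0$. Therefore $\tilde h_\theta$ is not an eCBF for any $\theta>0$.

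## VI. Conclusion

On a compact set with a strictly inward closed loop, the CBF property of the soft-min follows from bounding the terms of identity (6). This recovers the threshold of Alan and De Schutter, allows corners, and gives a linear class-$\mathcal K$ function without converse safety or viability theory. The same estimate applies to BCBFs under the hypotheses of Corollary 1, and to unbounded sets once the tail conditions include the growth condition of Assumption 1(d).
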